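# A short proof for minmax regret 1-facility location on uncertain path networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a path with $n$ vertices, positive edge lengths and unit edge capacities, where the supply of each vertex is known only to lie in a given interval. We seek a point of the path that minimizes the maximum regret of the evacuation time. Wang (2014) proved that this point and its regret can be computed in $O(n\log n)$ time and $O(n)$ space, and Bhattacharya and Kameda (2015) reduced the time to $O(n)$. We give a short, self-contained proof of the $O(n)$ time and space bound, and hence of Wang's theorem. The algorithm uses only running sums, running maxima and a pointer that never moves backward. It does not need the optimal locations of the candidate worst-case scenarios.

*Keywords:* Algorithms, Path networks, Evacuation, Facility location, Minmax regret

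## 1. Introduction

An evacuation facility usually has to be placed before one knows how many people will use it. The minmax regret criterion (Kouvelis & Yu, 1997) compares a location with the one that would have been best in hindsight, and asks for the location whose largest possible loss is smallest.

Cheng et al. (2013) introduced this problem for one facility on a path and solved it in $O(n\log^2 n)$ time. Wang (2014, Theorem 2) obtained $O(n\log n)$ time and $O(n)$ space, and Higashikawa et al. (2015) independently obtained the same time bound. Bhattacharya and Kameda (2015) then gave an $O(n)$ time algorithm. For paths with arbitrary edge capacities, Golin and Sandeep (2019) gave an $O(n^4\log n)$ time algorithm.

This paper gives a simpler proof for the unit capacity model of Wang (2014). The linear time bound itself is not new. No result of the above papers is assumed.

### 1.1. Problem definitions

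The vertices $v_1,\dots,v_n$ lie on the real line at coordinates $x_1<\dots<x_n$, and we write $P=[x_1,x_n]$. Traveling a unit distance takes time $\tau>0$. After multiplying all coordinates by $\tau$, we may assume $\tau=1$.

A *scenario* $s$ gives each vertex $v_h$ a weight $w_h(s)\in[w_h^-,w_h^+]$, where the bounds $0\le w_h^-\le w_h^+$ are part of the input. Let $\Sigma$ be the set of scenarios, and put

$$f_L^i(x,s)=x-x_i+\sum_{h\le i}w_h(s),\qquad f_R^j(x,s)=x_j-x+\sum_{h\ge j}w_h(s).$$

As in Wang (2014), the left, right and overall evacuation times to $x$ are

$$T_L(x,s)=\max_{i:\,x_i<x}f_L^i(x,s),\qquad T_R(x,s)=\max_{j:\,x_j>x}f_R^j(x,s),$$

$$T(x,s)=\max\{T_L(x,s),\,T_R(x,s)\}.$$

The *regret* and the *maximum regret* of $x$ are

$$R(x,s)=T(x,s)-\min_{y\in P}T(y,s),\qquad R_{\max}(x)=\max_{s\in\Sigma}R(x,s).$$

Lemmas 1 and 3 below show that these extrema are attained. The problem is to compute a minimizer $x^*$ of $R_{\max}$ and the value $R_{\max}(x^*)$. Arithmetic operations and comparisons have unit cost.

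A point outside $P$ is never better than the nearer endpoint of $P$, so we consider only $x\in P$. If $n=1$, then $x^*=x_1$ has regret zero, so we assume $n\ge2$. We give an empty maximum the value $-\infty$. Wang gives it the value $0$, which yields the same $T$, because at every point at least one of $T_L$ and $T_R$ is positive.

### 1.2. Our approach

Let $s^+$ and $s^-$ be the scenarios with all weights at their upper and lower bounds, respectively. Let $s_L^i$ use the upper bounds on $v_1,\dots,v_i$ and the lower bounds elsewhere. Let $s_R^j$ use the upper bounds on $v_j,\dots,v_n$ and the lower bounds elsewhere.

The earlier algorithms for uniform capacity, including the linear one, rest on a lemma of Cheng et al. (2013): every location has a worst-case scenario of this prefix or suffix form (see Golin & Sandeep, 2019, Section 3). Wang computes the optimum of each such scenario by following the optimal location as it moves first in one direction and then in the other, while maintaining the evacuation times in balanced trees. He then minimizes $R_{\max}$ using binary search, a stack-based evaluation procedure and linear programming.

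We replace the optima of these scenarios by the *reference values*

$$\lambda_i=\min_{y\in P}\max\{T_L(y,s^+),\,T_R(y,s_L^i)\},\qquad \rho_j=\min_{y\in P}\max\{T_L(y,s_R^j),\,T_R(y,s^+)\}. \tag{1}$$

These are easy to compute. In $\lambda_i$, the first function does not depend on $i$, and the second can be read off from the two scenarios $s^-$ and $s^+$ (Section 3). A reference value may be strictly larger than the optimum it replaces. Our main observation is that the replacement nevertheless gives $R_{\max}$ exactly (Section 4). We prove this directly for all of $\Sigma$, so the lemma of Cheng et al. becomes a by-product. The resulting formula for $R_{\max}$ has the same shape as a single evacuation time, and one more scan minimizes it.

Several ingredients come from earlier work.

- The scenarios $s_L^i,s_R^j$, and the minimization of an evacuation time at the place where its two sides cross, are due to Cheng et al. (2013). Lemma 1 is an explicit form of the latter; compare Golin and Sandeep (2019, Lemma 7).
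- Following the crossing with a pointer is an idea of Wang (2014).
- Golin and Sandeep (2019, Theorem 11 and Lemma 12) split the maximum regret into a left and a right part of slopes $\pm1$.
- Preprocessing the two extreme scenarios appears, for a different objective, in Bhattacharya, Higashikawa, Kameda, and Katoh (2018).

The step we contribute is the replacement (1), together with Lemmas 2 and 3. The full text of Bhattacharya and Kameda (2015) was not available to us, and our description of it follows Golin and Sandeep (2019).

## 2. Preliminaries

A *left envelope* $\varphi$ and a *right envelope* $\psi$ are functions on $P$ of the form

$$\varphi(x)=\max_{i:\,x_i<x}(x+a_i),\qquad \psi(x)=\max_{j:\,x_j>x}(b_j-x),$$

with real coefficients $a_i$ and $b_j$. A left envelope is nondecreasing and a right envelope is nonincreasing. For every scenario $s$, the functions $T_L(\cdot,s)$ and $T_R(\cdot,s)$ are a left and a right envelope, and running sums give their coefficients in $O(n)$ time.

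Since $\varphi(x_k)=x_k+\max_{i<k}a_i$ and $\psi(x_k)=-x_k+\max_{j>k}b_j$, running maxima give the following.

**Observation 1.** *The values of an envelope at $x_1,\dots,x_n$ can be computed from its coefficients in $O(n)$ time.*

The *crossing index* of $(\varphi,\psi)$ is the smallest $k\in\{1,\dots,n-1\}$ with $\varphi(x_{k+1})\ge\psi(x_{k+1})$. It exists because $\psi(x_n)=-\infty$.

**Lemma 1.** *Let $k$ be the crossing index of $(\varphi,\psi)$, and set*

$$p=\psi(x_k),\qquad q=\varphi(x_{k+1}),\qquad m=\tfrac12\bigl(p+q-(x_{k+1}-x_k)\bigr).$$

*The minimum of $F=\max\{\varphi,\psi\}$ on $P$ is $\min\{p,q,m\}$. Moreover, $F(x_k)=p$ and $F(x_{k+1})=q$, and if $m<\min\{p,q\}$, then $F(x_k+p-m)=m$.*

**Proof.** We have $\varphi(x_k)<\psi(x_k)$, by the minimality of $k$ if $k>1$ and because $\varphi(x_1)=-\infty$ if $k=1$. Thus $F(x_k)=p$, and $F(x_{k+1})=q$ by the choice of $k$. By monotonicity, $F\ge\psi\ge p$ on $[x_1,x_k]$ and $F\ge\varphi\ge q$ on $[x_{k+1},x_n]$.

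For $x_k<x<x_{k+1}$ we have

$$\varphi(x)=q-(x_{k+1}-x),\qquad \psi(x)=p-(x-x_k).$$

The average of these two numbers is $m$, so $F(x)\ge m$. If $m<\min\{p,q\}$, the point $x_k+(p-m)=x_{k+1}-(q-m)$ lies in this open interval, and both numbers equal $m$ there. $\square$

In particular, the minima in the definition of $R$ and in (1) exist.

## 3. Computing the reference values

Reflecting the path exchanges the values $\lambda$ and $\rho$, so it suffices to compute $\lambda_1,\dots,\lambda_n$. Put $d_i=\sum_{h>i}(w_h^+-w_h^-)$, so that $d_1\ge\dots\ge d_n=0$.

**Lemma 2.** *For every $i$ and every $y\in P$,*

$$T_R(y,s_L^i)=\max\{T_R(y,s^-),\;T_R(y,s^+)-d_i\}.$$

**Proof.** The scenario $s_L^i$ arises from $s^-$ by adding weight on $v_1,\dots,v_i$. Hence $f_R^j(y,s_L^i)\ge f_R^j(y,s^-)$, with equality if $j>i$. It also arises from $s^+$ by removing a total weight of $d_i$ from $v_{i+1},\dots,v_n$. Hence $f_R^j(y,s_L^i)\ge f_R^j(y,s^+)-d_i$, with equality if $j\le i$. So $f_R^j(y,s_L^i)$ always equals the larger of these two lower bounds. Now take the maximum over all $j$ with $x_j>y$. $\square$

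**Algorithm 1.** Computing $\lambda_1,\dots,\lambda_n$

1. Compute all $d_i$, and compute $A_k=T_L(x_k,s^+)$, $B_k^-=T_R(x_k,s^-)$ and $B_k^+=T_R(x_k,s^+)$ for all $k$.
2. Set $k\leftarrow1$.
3. For $i=1,\dots,n$:
   - while $A_{k+1}<\max\{B_{k+1}^-,\,B_{k+1}^+-d_i\}$, set $k\leftarrow k+1$;
   - set $p\leftarrow\max\{B_k^-,\,B_k^+-d_i\}$ and $q\leftarrow A_{k+1}$;
   - set $\lambda_i\leftarrow\min\{p,\ q,\ \tfrac12(p+q-(x_{k+1}-x_k))\}$.

**Theorem 1.** *All the values $\lambda_i$ and $\rho_j$ can be computed in $O(n)$ time and space.*

**Proof.** Consider the pair $\bigl(T_L(\cdot,s^+),\,T_R(\cdot,s_L^i)\bigr)$. As $i$ grows, the first function stays fixed and the second can only increase, so the crossing index never decreases. By Lemma 2, the while loop of round $i$ therefore stops at this index, and by Lemma 1 the value assigned to $\lambda_i$ is correct. Step 1 takes $O(n)$ time by Observation 1. Step 3 takes $O(n)$ time because $k$ is incremented at most $n-2$ times in total. $\square$

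## 4. Computing the minmax regret

Define a left envelope $\Phi$ and a right envelope $\Psi$ by

$$\Phi(x)=\max_{i:\,x_i<x}\bigl(f_L^i(x,s^+)-\lambda_i\bigr),\qquad \Psi(x)=\max_{j:\,x_j>x}\bigl(f_R^j(x,s^+)-\rho_j\bigr).$$

**Lemma 3.** *For every $x\in P$, we have $R_{\max}(x)=\max\{\Phi(x),\Psi(x)\}$.*

**Proof.** We first show that every term of $\Phi(x)$ and $\Psi(x)$ is at most the regret of $x$ in some scenario. Since $T_L(\cdot,s^+)\ge T_L(\cdot,s_L^i)$, we have $\lambda_i\ge\min_y T(y,s_L^i)$. If $x_i<x$, we also have $f_L^i(x,s^+)=f_L^i(x,s_L^i)\le T(x,s_L^i)$. Hence

$$f_L^i(x,s^+)-\lambda_i\le R(x,s_L^i). \tag{2}$$

By symmetry, the $j$-th term of $\Psi(x)$ is at most $R(x,s_R^j)$.

It remains to show that $R(x,s)\le\max\{\Phi(x),\Psi(x)\}$ for every $s\in\Sigma$. By symmetry, we may assume that $T(x,s)=f_L^i(x,s)$ for some $i$ with $x_i<x$. Let $y$ minimize $T(\cdot,s)$, so that

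$$R(x,s)=f_L^i(x,s)-T(y,s). \tag{3}$$

Then $y\le x$, since otherwise $T(y,s)\ge f_L^i(y,s)>T(x,s)$. For each $k$, put $e_k=\sum_{h\le k}(w_h^+-w_h(s))$. We have

$$0\le e_1\le\dots\le e_n\qquad\text{and}\qquad f_L^k(\cdot,s^+)=f_L^k(\cdot,s)+e_k. \tag{4}$$

There are two cases. In each we bound a reference value by substituting this $y$ into (1).

*Case 1: $T_L(y,s^+)\le T(y,s)+e_i$.* Passing from $s$ to $s_L^i$ adds a total weight of $e_i$ on $v_1,\dots,v_i$ and raises no other weight. So $T_R(y,s_L^i)\le T(y,s)+e_i$ holds as well, and therefore $\lambda_i\le T(y,s)+e_i$. By (4) and (3),

$$\Phi(x)\ge f_L^i(x,s)+e_i-\lambda_i\ge R(x,s).$$

*Case 2: $T_L(y,s^+)>T(y,s)+e_i$.* Choose $k$ with $x_k<y$ and $T_L(y,s^+)=f_L^k(y,s^+)$. By (4), this value is at most $T(y,s)+e_k$. Hence $e_k>e_i$, so $k>i$ and

$$x_i<x_k<y\le x.$$

In $s_L^k$, every vertex to the right of $y$ has its lowest weight. Thus $T_R(y,s_L^k)\le T(y,s)<T_L(y,s^+)$, and therefore $\lambda_k\le f_L^k(y,s^+)$. It follows that

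$$\Phi(x)\ge f_L^k(x,s^+)-f_L^k(y,s^+)=x-y=f_L^i(x,s)-f_L^i(y,s)\ge R(x,s).$$

The last step uses (3) and the inequality $f_L^i(y,s)\le T(y,s)$, which holds because $x_i<y$. $\square$

By Lemma 3 and (2), some $s_L^i$ or $s_R^j$ is a worst-case scenario for $x$. This recovers the lemma of Cheng et al. (2013). The main result now follows.

**Theorem 2.** *For a path with $n$ vertices, unit capacities and interval weights, as defined in Section 1.1, a minmax regret location $x^*$ and the value $R_{\max}(x^*)$ can be computed in $O(n)$ time and $O(n)$ space.*

**Proof.** Compute the reference values by Theorem 1. Running sums then give the coefficients of $\Phi$ and $\Psi$. Evaluate both envelopes at all vertices by Observation 1, and find their crossing index by a scan. Lemma 1 gives the minimum of $\max\{\Phi,\Psi\}$ and a point attaining it. By Lemma 3, this function is $R_{\max}$. Every step takes $O(n)$ time and space. $\square$

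## 5. Concluding remarks

Theorem 2 contains Theorem 2 of Wang (2014) under the same hypotheses. The facility may lie at a vertex or inside an edge, weights may be zero, and no general position assumption is made. The whole algorithm is one sweep for the values $\lambda_i$, its mirror image for the values $\rho_j$, and a final scan.

The proof uses the fact that each term of the evacuation time is a distance plus a prefix or suffix sum of weights. It therefore also covers continuous flow with any uniform capacity $c$, after dividing the weights by $c$. Like Wang's theorem, it does not cover discrete flow with $c>1$, where the sums are divided by $c$ and rounded up. We do not know whether similar reference values can simplify the problems with several facilities or on trees.
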